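# Sampling Plackett-Luce Rankings from Sparse Partial Preferences in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to draw a ranking of $m$ alternatives from the Plackett-Luce model conditioned on *any* consistent set of $q$ pairwise comparisons, to total variation error $\epsilon$, in expected time $(m+q)\sqrt m\,\mathrm{polylog}(m/\epsilon)$. The bound does not depend on the model parameters. For sparse partial orders it beats the best published bound even for uniformly random linear extensions.

We also approximate the likelihood of a partial order to relative error $\epsilon$ in expected time $(m+q)m\,\epsilon^{-2}\,\mathrm{polylog}(m/\epsilon)$, and we sample exactly from layered-structure preferences in expected time $O(m\log m)$.

## Introduction

Preference data rarely contain full rankings. To fit the Plackett-Luce model (PL) or a mixture of such models to partial orders, Liu et al. (2019) complete each partial order at random inside an EM algorithm. This requires a sampler for PL conditioned on a partial order.

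Their main guarantee (their Theorem 4) concerns a Markov chain called GRIM-MCMC. For layered-structure preferences on $m^*$ alternatives, it bounds the mixing time by $O(\eta^{m^*}\ln\epsilon^{-1})$, where $\eta$ is the ratio of the largest parameter to the smallest. Each step takes quadratic time. Yet many partial orders are described by only $O(m)$ comparisons. For example, if each comparison of a ranking is revealed independently with probability $p$, as in their experiments, the expected number of covering pairs is at most $m\sum_{d\ge1}p(1-p^2)^{d-1}=m/p$.

This leads to the question: *Can PL conditioned on a sparse partial order be sampled in subquadratic time, whatever the parameters?*

**Our Contributions.** The answer is yes. We give two new samplers.

**Sampler 1: Annealed billiards** handles every partial order given by $q$ comparisons, and every parameter vector, in expected time
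$$O\big((m+q)\sqrt m\,\log^{O(1)}(m/\epsilon)\big)$$
(Theorem 5, our main result). No warm start or preprocessing is assumed. Up to logarithms, the time is $m^{3/2}$ when $q=O(m)$ and never exceeds $m^{5/2}$. The same algorithm estimates the likelihood of the partial order (Theorem 7).

**Sampler 2: Layerwise rejection** is exact for layered-structure preferences and takes expected time $O(m\log m)$ (Theorem 6).

**Related Work.** With equal parameters, the task is to sample a uniform linear extension. Bubley and Dyer (1999) do this approximately, and Huber (2006) exactly, in $O(m^3\log m)$ time. The best published bound we know of is $O(m^2\log(m/\epsilon))$, due to Wang (2026), after the transitive closure has been computed. Theorem 5 improves on it by a polynomial factor whenever $q\le m^{3/2-\Omega(1)}$, and allows unequal parameters. For equal parameters and denser inputs, Wang's sampling bound remains better.

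Conditioned PL is the image of a log-concave law, so general methods also apply (Lovász and Vempala 2007). Their bounds are at least quadratic. For instance, the polytope sampler of Gu et al. (2026) uses about as many iterations as there are constraints, and each iteration reads all of them. For layered preferences, Ma et al. (2021) evaluate the likelihood through one-dimensional integrals. Sampler 2 uses the same representation.

Sampler 1 borrows several ideas.

- The annealing follows Lovász and Vempala (2006) and Cousins and Vempala (2018). Cooling a barrier appears in Kook and Vempala (2024) and Gu et al. (2026).
- Weighting a barrier to replace the number of constraints by the dimension is an idea of Lee and Sidford (2014).
- Pakman and Paninski (2014) sample with reflected Hamiltonian motion. Lemma 4.1 is a variant of the relaxation bounds of Eberle and Lörler (2024).
- Our tree is that of Alon et al. (1995), analyzed with the fractional stretch of Cohen et al. (2014) and decomposed in the manner of Kelner et al. (2013).
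- Lazy checking of constraints appears in Basch, Guibas, and Hershberger (1999) and Mangoubi and Vishnoi (2019).

We combine these so that an annealing stage is simulated without linear system solves on the comparison graph. Two further points give the stated bound. One random choice of barrier weights serves all stages at once, and the length of the annealing path is independent of $\eta$.

## Preliminaries

Let $\mathcal C=\{c_1,\dots,c_m\}$ with $m\ge2$. A partial order is given by an acyclic set $V$ of $q$ comparisons $c_i\succ c_j$, which need not be transitively closed. Write $\mathrm{Ext}(V)$ for its linear extensions and put $M=m+q\le m^2$.

**Definition 1 (Plackett-Luce model)** *For positive $\vec\theta=(\theta_1,\dots,\theta_m)$, the ranking $R=c_{i_1}\succ\dots\succ c_{i_m}$ has probability*
$$\Pr\nolimits_{\rm PL}(R|\vec\theta)=\prod_{p=1}^m\frac{\theta_{i_p}}{\theta_{i_p}+\dots+\theta_{i_m}}.\tag{1}$$
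*We write $\Pr_{\rm PL}(V|\vec\theta)$ for the probability of $\mathrm{Ext}(V)$, and $\Pr_{\rm PL}(\cdot|\vec\theta,V)$ for the law conditioned on $\mathrm{Ext}(V)$.*

Sorting independent exponential clocks $x_j$ of rates $\theta_j$ in increasing order gives (1) (Yellott 1977). It therefore suffices to sample from the density proportional to $e^{-\vec\theta\cdot x}$ on the cone
$$\mathcal K=\{x\in\mathbb R^m_{>0}: x_i<x_j\text{ whenever }(c_i\succ c_j)\in V\}.$$

Time is counted on a real RAM with unit-cost arithmetic, comparisons, floor, square root, $\exp$, $\ln$, and uniform and Gaussian draws.

Fix $\epsilon\in(0,1/2]$. Put $\delta=(\epsilon/m)^C$ and $L=\ln(1/\delta)$, where $C$ is a large absolute constant chosen last. Implied constants do not depend on $C$, and $\tilde O$ hides a fixed power of $L$. A quantity is *negligible* if it is at most $\delta(mL)^{O(1)}$. Choosing $C$ large makes any fixed expression $\sqrt\delta\,(mL/\epsilon)^{O(1)}$ as small as we need. Distances between laws are in total variation.

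We use the following known results.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).
- **(F2)** If $S\ge0$ has a log-concave density and mean $\mu$, then $\mathbb ES^2\le2\mu^2$ and $\Pr(S\le t\mu)=O(t)$ (Lovász and Vempala 2007; Latała 1999).
- **(F3)** Under a density proportional to $e^{-U}$ on an open convex set, with $\nabla^2U$ positive definite, $\mathrm{Var}f\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ (Brascamp and Lieb 1976).
- **(F4)** A log-concave law on $\mathbb R^N$, $N\ge2$, satisfies $\mathrm{Var}f\le C_P\,\mathbb E\|\nabla f\|^2$ with $C_P=O(\|\mathrm{Cov}\|_{\rm op}\log N)$ (Klartag 2023).
- **(F5)** For $\kappa\in(0,1/2]$, an unweighted multigraph on at most $m+1$ vertices can be randomly partitioned, in expected near-linear time, into clusters with spanning trees of depth $O(\kappa^{-1}\log m)$, so that each edge is cut with probability at most $\kappa$ (Miller, Peng, and Xu 2013). Their depth bound holds with high probability, and we repeat until it holds.

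## An Annealing Framework for Conditioned PL

Let $\Theta_j$ be the largest parameter among $c_j$ and the alternatives that $V$ forces below $c_j$. These numbers are computed in $O(M)$ time, and $c_i\succ c_j$ implies $\Theta_i\ge\Theta_j$. Put $\bar\theta_j=\theta_j+\delta\Theta_j$.

Let $G$ be the graph on $\{0,\dots,m\}$ with a *comparison edge* $(i,j)$ for each $(c_i\succ c_j)\in V$ and a *root edge* $(0,j)$ for each $j$. It has $M$ edges. Set $x_0=0$ and define slacks
$$s_{(i,j)}(x)=x_j-x_i+1/\Theta_j\quad(i\ne0),\qquad s_{(0,j)}(x)=x_j .$$
Let $Q\supseteq\mathcal K$ be the set where all slacks are positive.

Draw independent uniform $\xi_a\in(0,1)$, one per edge. Give root edges weight $w_a=1$ and comparison edges weight $w_a=\min\{1,m/(M\xi_a)\}$. Then $w_a\ge m/M$, and $W=\sum_aw_a\ge m$. On $Q$ define
$$f_{\lambda,\beta}(x)=e^{-\lambda\bar\theta\cdot x}\prod_as_a(x)^{\beta w_a},\qquad Z_{\lambda,\beta}=\int_Qf_{\lambda,\beta},\qquad\pi_{\lambda,\beta}=f_{\lambda,\beta}/Z_{\lambda,\beta}.$$
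For such a target, write $\mu_a=\mathbb Es_a$ and $\gamma=\min\{\beta^{-1/2},W^{1/2}\}$.

The schedule starts at $(\lambda,\beta)=(\delta^{-2},1)$. It applies the first update below until $\lambda=\delta$, and then the second until $\beta=\delta^2$:
$$\lambda\leftarrow\max\Big\{\delta,\ \frac{\lambda}{1+1/(L\sqrt{2W})}\Big\},\qquad\beta\leftarrow\max\Big\{\delta^2,\ \frac\beta2,\ \beta-\frac{\sqrt{\beta/W}}{2L}\Big\}.$$
Denote the resulting targets by $\pi_0,\dots,\pi_K$, with associated $f_k,Z_k,\gamma_k$. Let $\nu$ be the law of independent Gamma variables of shape $2$ and rates $\delta^{-2}\bar\theta_j$.

**Algorithm 1: Annealed Billiard Sampler**

1. **Input:** $V$, $\vec\theta$, $\epsilon$.
2. **Initialization:** Draw the weights. Draw two teams, each of $J=\lceil8L\rceil$ independent points from $\nu$.
3. For $k=1,\dots,K$, do the following for the first team and then for the second. Let $\ell_a$ be a median of $s_a$ over the *other* team. Move each point of the team independently by Algorithm 2, with target $\pi_k$ and lengths $\ell$.
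4. **Return** the ranking obtained by sorting the coordinates of the first point.

If a call aborts, the running time reaches $\delta^{-1/2}$, or the ranking violates $V$, the algorithm returns a fixed linear extension instead.

**Proposition 1** *Under $\pi_{\lambda,\beta}$ with $\beta>0$, for all reals $t_a$,*
$$\mathrm{Var}\sum_at_a\ln s_a\le\sum_a\frac{t_a^2}{\beta w_a},\qquad\mathrm{Var}\sum_at_as_a\le2\gamma^2\sum_a\frac{t_a^2\mu_a^2}{w_a}.$$

**Proof:** The potential has Hessian $H=\sum_a\beta w_as_a^{-2}\nabla s_a\nabla s_a^\top$. For $v=\sum_av_a\nabla s_a$, Cauchy–Schwarz gives $v^\top H^{-1}v\le\sum_av_a^2s_a^2/(\beta w_a)$. By (F1)–(F3), this proves the first inequality, and the second with $1/\beta$ in place of $\gamma^2$. The second also holds with $W$ in place of $\gamma^2$, because $(\sum_at_as_a)^2\le W\sum_at_a^2s_a^2/w_a$. $\square$

**Proposition 2** *The schedule has the following properties.*

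*(a) $K\le\sum_{k=1}^K\gamma_k=\tilde O(\sqrt W)$.*

*(b) $\mathbb E_{\pi_k}(\pi_{k-1}/\pi_k)^L\le2$. Hence the set $\{\pi_{k-1}>3\pi_k\}$ has $\pi_{k-1}$-measure at most $6\delta$.*

*(c) The distance between $\pi_0$ and $\nu$ is negligible.*

*(d) The ranking of a point from $\pi_K$ is within negligible distance of $\Pr_{\rm PL}(\cdot|\vec\theta,V)$.*

**Proof:** (a) The first phase has $O(L^2\sqrt W)$ stages, each with $\gamma=1$. The second crosses $O(L)$ ranges $\beta\in[b/2,b]$. Each range contains $O(1+L\sqrt{bW})$ stages with $1\le\gamma=O(\min\{b^{-1/2},W^{1/2}\})$, and so contributes $O(L\sqrt W)$.

(b) Let $F$ be $\ln Z$ as a function of the parameter being changed. It is convex. In the second phase, $F''(\beta)=\mathrm{Var}\sum_aw_a\ln s_a\le W/\beta$ by Proposition 1. In the first phase,
$$\lambda^{m+W}Z_{\lambda,1}=\int e^{-\bar\theta\cdot x}\prod_a\big(\lambda s_a(x/\lambda)\big)_+^{w_a}\,dx .$$
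Each $\lambda s_a(x/\lambda)$ is linear in $(x,\lambda)$, so this integral is log-concave in $\lambda$ by (F1). Thus $F''(\lambda)\le(m+W)/\lambda^2\le2W/\lambda^2$.

If stage $k$ lowers the parameter from $t+\Delta$ to $t$, the logarithm of the required moment is
$$F(t+L\Delta)-F(t)-L\big(F(t+\Delta)-F(t)\big)\le\tfrac12L^2\Delta^2\sup_{t'\ge t}F''(t')\le\tfrac12 .$$
Markov's inequality bounds the stated measure by $2\cdot3^{1-L}\le6\delta$.

(c) We have $\pi_0\propto\Phi\nu$, where $\Phi=\prod(1+\Theta_j(x_j-x_i))_+^{w_a}$ and the product is over comparison edges $a=(i,j)$. Under $\nu$, the variable $N=\delta^{-2}\bar\theta\cdot x$ is Gamma with shape $2m$ and rate $1$. Moreover,
$$\Theta_j|x_j-x_i|\le\Theta_jx_j+\Theta_ix_i\le\bar\theta\cdot x/\delta=\delta N .$$
Hence $1-M\delta N\le\Phi\le e^{M\delta N}$, and $\mathbb E_\nu|\Phi-1|=O(mM\delta)$.

(d) We remove the three modifications of the target in turn. First, $\|\partial_\beta\pi_{\delta,\beta}\|_1\le\sqrt{F''(\beta)}\le\sqrt{W/\beta}$, so $\|\pi_K-\pi_{\delta,0}\|_1\le2\delta\sqrt W$.

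Second, label the alternatives along a linear extension and put $v_j=j/\Theta_j$. Then $v_j-v_i\ge1/\Theta_j$ on comparison edges, so $Q+v\subseteq\mathcal K\subseteq Q$. Since $\bar\theta\cdot v\le2m^2$,
$$e^{-2\delta m^2}Z_{\delta,0}\le\int_{\mathcal K}e^{-\delta\bar\theta\cdot x}dx\le Z_{\delta,0}.\tag{2}$$

Third, on $\mathcal K$ we have $\Theta_jx_j\le\vec\theta\cdot x$, and hence $\vec\theta\cdot x\le\bar\theta\cdot x\le(1+m\delta)\vec\theta\cdot x$. Scaling the cone gives
$$(1+m\delta)^{-m}\int_{\mathcal K}e^{-\delta\vec\theta\cdot x}dx\le\int_{\mathcal K}e^{-\delta\bar\theta\cdot x}dx\le\int_{\mathcal K}e^{-\delta\vec\theta\cdot x}dx.\tag{3}$$

In each of (2) and (3), one unnormalized density dominates the other pointwise, and their masses agree up to negligible relative error. The normalized laws are therefore negligibly far apart. Finally, multiplying $\vec\theta$ by $\delta$ does not change the law of the ranking. $\square$

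## Two Samplers for Linear Extensions

### The Billiard Sampler for Arbitrary Partial Orders

We now construct the move used in step 3 of Algorithm 1. Fix a target $\pi$ of the schedule. By (F2) and Markov's inequality, there is an absolute constant $C_1$ such that
$$\pi\big(s_a/\mu_a\notin[1/C_1,C_1]\big)\le1/40.\tag{4}$$
Call $\ell$ *accurate* if $\ell_a/\mu_a\in[1/C_1,C_1]$ for all $a$. Put $u_a=s_a/\ell_a$.

**Tree Coordinates.** We first find coordinates in which the target has bounded covariance, while each $u_a$ depends on few coordinates and, on average, changes slowly.

**Proposition 3** *With probability at least $1-2\delta$ the weights are good, in the following sense. First, $W=O(mL)$. Second, for every target $\pi$ of the schedule and every accurate $\ell$, one can construct in expected time $\tilde O(M)$ a random invertible change of variables $x=Bz$ such that:*

*(a) each row of $B$ has $O(\log m)$ nonzero entries;*

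*(b) $\|\mathrm{Cov}_\pi(z)\|_{\rm op}=O(1)$;*

*(c) the numbers $A_a=\|\nabla_zu_a\|_1$ satisfy $\mathbb E\sum_aA_a=\tilde O(\gamma M)$.*

**Proof:** Since $\mathbb EW=O(m\log M)$, a Chernoff bound gives $W=O(mL)$ except with probability $\delta$.

For $x\in Q$, give each edge $b$ the length $s_b(x)/\sqrt{w_b}$. Let $d_x(a)$ be the resulting undirected distance between the endpoints of $a$. The targets depend on the weights, so we need a bound that holds for all $x$ simultaneously.

**Lemma 3.1** *With probability at least $1-\delta$, every $x\in Q$ satisfies $\sum_ad_x(a)/s_a(x)=\tilde O(M)$.*

**Proof:** We combine the greedy spanner (Althöfer et al. 1993) with the sampling argument of Karger, Klein, and Tarjan (1995). A graph on $m+1$ vertices with more than $2(m+1)$ edges has a subgraph of minimum degree at least $3$. It therefore has a cycle of length at most some $D=O(\log m)$.

Fix an ordering of the edges and a power of two $t$ with $1\le t\le M/m$. Mark $a$ if $\xi_a\le p:=tm/M$. Marked edges have $w_a\ge1/t$. Scan the edges in order, starting from an empty graph $H$. Call an edge *far* if the current $H$ has no path of at most $D$ edges between its endpoints. Add the edge to $H$ if it is far and marked.

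The graph $H$ has no cycle of length at most $D$, so at most $2(m+1)$ far edges are marked. Whether an edge is far depends only on earlier marks. For a large constant $C_2$, a binomial tail bound thus shows that there are at most $C_2mL/p=C_2ML/t$ far edges, except with probability $e^{-\Omega(C_2mL)}$.

Now order the edges by increasing $s_a(x)$, breaking ties by a fixed rule. This order is determined by the signs of fewer than $M^2$ affine functions of $x\in\mathbb R^m$, none of which involves the weights. So only $M^{O(m)}$ orders occur. As $L\ge\ln M$, a union bound covers all these orders and all $t$, with failure probability at most $\delta$.

For an edge $a$, let $t(a)$ be the least $t$ at which it is not far. If there is none, let $t(a)$ be twice the largest $t$. Then $d_x(a)\le D\sqrt{t(a)}\,s_a(x)$, where in the last case we use $w_a\ge m/M$. For $t\ge2$, the edges with $t(a)=t$ are far at level $t/2$, so they number $O(ML/t)$. Summing over $t$ gives $O(DML)$. $\square$

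Give edge $b$ the resistance $r_b=\ell_b^2/w_b$. For a spanning tree $T$, let $\mathrm{res}(a)$ be the total resistance of the tree path between the endpoints of $a$.

**Lemma 3.2** *In expected time $\tilde O(M)$ one can draw a spanning tree with $\mathbb E\sqrt{\mathrm{res}(a)}=O(\log^2m)\sqrt{r_a}$ for every edge $a$.*

**Proof:** Let $d$ be the depth bound in (F5) and put $\Gamma=4d+1$. Take $\kappa$ to be a small constant multiple of $1/\log m$, so that $\kappa\sqrt\Gamma\le1/2$ and $\Gamma=O(\log^2m)$.

Grow a forest in rounds indexed by increasing integers $k$. In round $k$, an edge is *active* if $r_a\le\Gamma^k$ and it joins different components. Apply (F5) to the active edges with the components contracted, and add the cluster trees to the forest. Skip rounds with no active edge.

By induction, after round $k$ every component has resistance diameter at most $(2d+1)\Gamma^k+2d\Gamma^k=\Gamma^{k+1}$. The endpoints of $a$ are still apart at the start of round $\lceil\log_\Gamma r_a\rceil+j$ with probability at most $\kappa^j$. If they are joined by the end of that round, then $\mathrm{res}(a)\le\Gamma^{j+2}r_a$. Therefore
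$$\mathbb E\sqrt{\mathrm{res}(a)/r_a}\le\Gamma\sum_{j\ge0}(\kappa\sqrt\Gamma)^j\le2\Gamma.$$
Each edge is active in $O(1)$ rounds on average, so sorting and union–find give the time bound. $\square$

Since $\sqrt{\mathrm{res}}$ is a metric on the vertices, we may sum Lemma 3.2 along shortest paths. Accuracy of $\ell$ and Lemma 3.1, applied at the mean of $\pi$, then give
$$\mathbb E\sum_a\sqrt{\mathrm{res}(a)}/\ell_a=\tilde O(M).\tag{5}$$

Equip $\mathbb R^m$ with the norm $\|x\|_T^2=\sum_{b=(i,j)\in T}(x_j-x_i)^2/r_b$. We build a sparse orthonormal basis. Delete vertex $0$ from $T$. In each component $S$, choose a centroid $v$. Let $\chi_v$ equal $1$ at $v$, vanish outside $S$, and be harmonic on $S\setminus\{v\}$ for the conductances $1/r_b$ of $T$. Delete $v$ and recurse.

There are $O(\log m)$ levels, and leaf elimination computes all functions of one level in $O(m)$ time. Two components in this recursion are either nested, or disjoint and nonadjacent in $T$. In both cases one of the two functions is harmonic on the support of the other, so they are orthogonal.

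Let the columns of $B$ be the $m$ vectors $\gamma\chi_v/\|\chi_v\|_T$. Then (a) holds. The vector $\big((x_j-x_i)/(\gamma\sqrt{r_b})\big)_{b\in T}$ is an orthogonal image of $z$. By Proposition 1, its variance in any unit direction is at most $2\max_b\mu_b^2/\ell_b^2\le2C_1^2$, which proves (b).

Finally, the functional $x_j-x_i$ of an edge $a$ has dual $T$-norm $\sqrt{\mathrm{res}(a)}$, so $\|\nabla_zu_a\|_2=\gamma\sqrt{\mathrm{res}(a)}/\ell_a$. Part (c) follows from (a) and (5). $\square$

**The Billiard Move.** We turn the barrier into walls by adding one coordinate per edge. Put $\alpha_a=\beta w_a\le1$ and
$$h_a=-\alpha_a\ln u_a+E_a,\tag{6}$$
where the $E_a$ are independent standard exponentials. If $x\sim\pi$, the law $\Pi$ of $y=(z,h)$ has density proportional to $e^{-v\cdot y}$ on $\{u_a>0,\ h_a\ge-\alpha_a\ln u_a\text{ for all }a\}$. Here $v\cdot y=\lambda\bar\theta\cdot Bz+\sum_ah_a$.

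We approximate this set by a polyhedron. Let $\phi_a$ interpolate $-\alpha_a\ln u$ linearly at the points $\delta(1+\delta)^i$, $i\ge0$, up to the first one exceeding $1/\delta$. Extend it by a constant on the right, and with slope $-\Lambda/\delta$ on the left, where $\Lambda=2+16L$. Each piece is computed on demand in constant time.

The function $\phi_a$ is convex, and $|\phi_a'(u)|\le\Lambda/u$. The difference $\phi_a(u)+\alpha_a\ln u$ is nonnegative for $u\ge\delta/2$. It is at most $\delta$ on $[\delta,1/\delta]$, and at least $(\Lambda-2)(1-u/\delta)$ on $[\delta/2,\delta]$. Define
$$g_a=h_a-\phi_a(u_a),\qquad P=\{y:\ u_a\ge\delta/2\text{ and }g_a\ge0\text{ for all }a\},$$
and let $\Pi_P$ be $\Pi$ conditioned on $P$.

The point $y$ lies in $P$ whenever all $u_a\in[\delta,1/\delta]$ and all $E_a\ge\delta$. For accurate $\ell$, (F2) and Markov's inequality thus give $\Pi(P)=1-O(M\delta)$. In particular $\Pi_P\le2\Pi$. Under $\Pi_P$, the $g_a$ are independent standard exponentials, independent of $z$. Moreover,
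$$\|\mathrm{Cov}(y)\|_{\rm op}=O(1),\qquad\mathbb E[1/u_a]=O(L),\qquad\Pr(u_a<7\delta/8)\le2\delta^2.\tag{7}$$
The first bound follows from Proposition 3(b) for $z$ and Proposition 1 for $h$. The second follows by summing (F2) over dyadic ranges above $\delta/2$. The third holds because, within $P$, the event forces $E_a\ge2L$.

**Algorithm 2: Billiard Move**

1. **Input:** a point $x$, a target $\pi$, and lengths $\ell$.
2. **Initialization:** Construct $B$. Compute $z=B^{-1}x$ using orthogonality, and draw $h$ by (6). Abort if $y\notin P$.
3. Repeat $\lceil L^2\rceil$ times. Draw $p\sim N(0,I)$ and a standard exponential $\tau$. Follow $\dot y=p$, $\dot p=-v$ for time $\tau$, reflecting $p$ specularly at the boundary of $P$. Use the simulation of Lemma 4.2.
4. **Return** $Bz$.

**Theorem 4** *Suppose the weights are good, $\ell$ is accurate, and the input has density at most $10\pi$. Then Algorithm 2 takes expected time $\tilde O(\gamma M)$, aborts with negligible probability, and returns a point within negligible distance of $\pi$.*

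**Proof:** Fix $B$. We recall the standard flux argument for billiards (see Cornfeld, Fomin, and Sinai 1982, Chapter 6), which is unchanged by a constant force. Free flight and reflection preserve volume and energy, and hence the measure $\Pi_P\otimes N(0,I)$. As long as the stationary motion is defined, collisions have intensity at most
$$(p\cdot n)_+\,\Pi_P(y)\,dS(y)\,N(0,I)(dp)\,dt,\tag{8}$$
where $n$ is the outer normal. This measure is finite on bounded time intervals. Tangential hits and hits on lower-dimensional faces form a null set. So almost surely the motion exists for all time, and in bounded time it has finitely many collisions, each transversal and with a single facet.

We first bound the number of repetitions needed, and then the cost of each.

**Lemma 4.1** *One repetition of step 3, carried out exactly, defines a positive semidefinite self-adjoint operator on $L^2(\Pi_P)$ with spectral gap $\Omega(1/\log M)$.*

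**Proof:** First replace the walls by a smooth convex potential $U$ on the whole space, with $e^{-U}$ integrable and Poincaré constant $C_P$. The Hamiltonian flow has the skew-adjoint generator $\mathcal A=p\cdot\nabla_y-\nabla U\cdot\nabla_p$. The position kernel $\mathsf B$ is self-adjoint by time reversal. For a real function $f$ of $y$,
$$\langle f,\mathsf Bf\rangle=\langle f,(1-\mathcal A)^{-1}f\rangle=\langle f,(1-\mathcal A^2)^{-1}f\rangle\ge0 .$$
Hence $\mathcal E(f):=\langle f,(1-\mathsf B)f\rangle=\|\mathcal A(1-\mathcal A^2)^{-1/2}f\|^2$. By Cauchy–Schwarz, every $\psi$ in the domain of $\mathcal A$ satisfies
$$\langle f,\mathcal A\psi\rangle^2\le\mathcal E(f)\,\big(\|\psi\|^2+\|\mathcal A\psi\|^2\big).\tag{9}$$

Take $\psi=p\cdot\nabla\zeta$ with $\zeta\in C_c^\infty$, and let $\mathcal D=\Delta-\nabla U\cdot\nabla$. Then $\mathcal A\psi=p^\top\nabla^2\zeta\,p-\nabla U\cdot\nabla\zeta$. Given $y$, this has mean $\mathcal D\zeta$ and variance $2\|\nabla^2\zeta\|_{\rm HS}^2$.

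Bochner's identity reads $\|\mathcal D\zeta\|^2=\mathbb E\|\nabla^2\zeta\|_{\rm HS}^2+\mathbb E[\nabla\zeta^\top\nabla^2U\,\nabla\zeta]$, so convexity gives $\|\mathcal A\psi\|^2\le3\|\mathcal D\zeta\|^2$. The Poincaré inequality gives $\|\psi\|^2=-\langle\zeta,\mathcal D\zeta\rangle\le C_P\|\mathcal D\zeta\|^2$. The functions $\mathcal D\zeta$ are dense among mean-zero $L^2$ functions (Cordero-Erausquin, Fradelizi, and Maurey 2004). Letting $\mathcal D\zeta\to f-\mathbb Ef$ in (9) yields
$$\mathcal E(f)\ge\mathrm{Var}f/(3+C_P).$$

Now take $U_k=v\cdot y+\sum_F\omega(k\,d_F(y))$. Here $F$ ranges over the facets of $P$, and $d_F$ is the signed distance beyond the hyperplane of $F$. The function $\omega$ is smooth, convex, zero on $(-\infty,0]$, and positive and superlinear on $(0,\infty)$.

By dominated convergence, the laws proportional to $e^{-U_k}$ converge to $\Pi_P$, and so do their covariances. By (F4) and (7), their Poincaré constants are eventually $O(\log M)$. A transversal encounter with a single wall lasts time $O(1/k)$ and, by conservation of energy in the normal direction, reverses the normal velocity. Hence the position at time $\tau$ converges almost surely to the billiard position. Symmetry, positivity and the gap inequality pass to the limit for bounded continuous $f$, and then for all $f\in L^2$. $\square$

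**Lemma 4.2** *Started from $\Pi_P$, one repetition of step 3 can be simulated in expected time $\tilde O(\sum_a(1+A_a))$. The simulation is exact unless it aborts, which has probability $O(\delta\sum_a(1+A_a))$.*

**Proof:** *The simulation.* Each $g_a$ depends on $O(\log m)$ coordinates. To *inspect* $a$, read these coordinates, abort if $u_a<3\delta/4$, and compute
$$\bar g_a=\min\{1,\max\{g_a,\delta\}\},\qquad\rho_a=\frac{\bar g_a}{8(1+\Lambda A_a/u_a)} .$$
Every edge is inspected at time $0$. It is inspected again as soon as one of its coordinates differs by $\rho_a$ from the value last read.

Between inspections, $u_a$ changes by at most $\bar g_au_a/(8\Lambda)$, and $g_a$ changes by at most $\bar g_a/8+\bar g_a/7<\bar g_a/2$. So the wall $u_a=\delta/2$ is not reached, and the expression $\rho_a(y)$ stays within a constant factor of its inspected value.

If $g_a\ge\delta$ at an inspection, no collision on $g_a=0$ occurs before the next one. Otherwise call $a$ *hot* until then. A hot edge keeps $g_a\le2\delta$, and its $u_a$ meets at most two pieces of $\phi_a$. We find the next collision with these two hyperplanes by solving quadratic equations. This is done at the inspection and again after every collision.

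Each coordinate stores its current quadratic trajectory and two heaps, holding its upper and lower inspection thresholds. A global priority queue holds the next threshold crossing of each coordinate and the predicted collisions of hot edges. An inspection costs $\tilde O(1)$. A reflection changes $O(\log m)$ velocities, so a collision costs $\tilde O(1)$ times the number of hot edges.

*Inspections.* Between consecutive inspections of $a$, one of its coordinates travels distance $\rho_a$. Their number is therefore at most
$$1+O\Big(\int_0^\tau\sum_i|p_i(t)|\,/\,\rho_a(y(t))\,dt\Big),$$
where $i$ ranges over the coordinates of $a$. We evaluate this along the exact stationary trajectory. There $p$, $g_a$ and $z$ are independent at each time, and $\mathbb E[1/\bar g_a]=O(L)$. By (7), the expectation is $\tilde O(1+A_a)$.

*Collisions.* Parametrize $\{g_a=0\}$ by the coordinates other than $h_a$. The area element is $\|\nabla g_a\|\le1+\Lambda A_a/u_a$, and the density of $\Pi_P$ on this surface equals the marginal density of those coordinates. By (8), the expected number of collisions on $g_a=0$, each weighted by the number of hot edges, is at most
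$$\mathbb E\Big[(1+\Lambda A_a/u_a)\big(1+\#\{b\ne a:g_b\le2\delta\}\big)\Big]\le(1+2M\delta)\,\tilde O(1+A_a).$$

*Aborts.* An abort at $a$ requires that $u_a$ starts below $7\delta/8$, or travels distance $\delta/8$ while below that level. Given $y$, we have $\mathbb E|\dot u_a|\le A_a$. By (7) and Markov's inequality, the probability is at most $2\delta^2+(8/\delta)\cdot2\delta^2A_a$. $\square$

The lifted input has law at most $10\Pi$. It misses $P$ with probability $O(M\delta)$, and conditioned on $P$ its law is at most $20\Pi_P$. Exact repetitions preserve this domination, so Lemma 4.2 applies to each of them with an extra factor $20$. By Lemma 4.1, the distance to $\Pi_P$ after $\lceil L^2\rceil$ exact repetitions is $O(\delta)$. Averaging over $B$ with Proposition 3(c) proves Theorem 4. $\square$

We can now prove the main result.

**Theorem 5** *For every acyclic set $V$ of $q$ comparisons on $m$ alternatives, every positive $\vec\theta$, and every $\epsilon\in(0,1/2]$, Algorithm 1 returns a linear extension whose law is within total variation distance $\epsilon$ of $\Pr_{\rm PL}(\cdot|\vec\theta,V)$. Its expected running time is $O\big((m+q)\sqrt m\,\log^{O(1)}(m/\epsilon)\big)$, with absolute constants.*

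**Proof:** Bad weights contribute at most $2\delta$ to the error and $O(\sqrt\delta)$ to the expected time. Fix good weights, and consider the algorithm without its time limit. The two teams ensure that the lengths used to move a point are independent of that point, up to negligible error.

**Lemma 5.1** *Suppose the $2J$ points enter stage $k$ independently, each with density at most $3\pi_{k-1}$. Then they leave it within negligible distance of $\pi_k^{\otimes2J}$. The cost of the stage, truncated at $\delta^{-1/2}$, has expectation $\tilde O(\gamma_kM)$.*

**Proof:** Condition each point on $\{\pi_{k-1}\le3\pi_k\}$. By Proposition 2(b), this changes its law by at most $18\delta$ and leaves it with density at most $10\pi_k$. By (4), each slack is then out of range with probability at most $1/4$. By Hoeffding's inequality, the medians of the second team are accurate except with probability $Me^{-J/8}\le M\delta$.

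Condition on a second team with accurate medians. By Theorem 4, the first team ends within negligible distance of $\pi_k^{\otimes J}$. We may therefore replace it by exact independent samples from $\pi_k$, independent of the second team. Now repeat the argument with the teams exchanged.

Theorem 4 bounds the expected cost of the calls with accurate lengths. The replacements and exceptional events change the expected truncated cost by at most $\delta^{-1/2}$ times a negligible quantity, which is $O(1)$. $\square$

By Proposition 2(c) and induction, the points after stage $k$ are within negligible distance of $\pi_k^{\otimes2J}$, since the errors add over $K=\tilde O(\sqrt m)$ stages. Proposition 2(d) then gives negligible error for the output.

By Lemma 5.1 and Proposition 2(a), the total cost truncated at $\delta^{-1/2}$ has expectation $\tilde O(M\sum_k\gamma_k)=\tilde O(M\sqrt m)$. This bounds the expected time of Algorithm 1. By Markov's inequality, the time limit is reached with probability $\sqrt\delta\,\tilde O(M\sqrt m)$. For large $C$, the total error is at most $\epsilon$. $\square$

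### The Exact Sampler for Layered Preferences

Layered preferences can need order $m^2$ comparisons, but their structure allows a direct method.

**Definition 2 (Layered-structure preferences, Liu et al. 2019)** *A partial order is layered if there are disjoint sets $C_1,\dots,C_l\subseteq\mathcal C$ such that it ranks all of $C_i$ above all of $C_j$ for $i<j$, and contains no other comparisons.*

**Theorem 6** *Given the layers and any positive $\vec\theta$, one can sample exactly from $\Pr_{\rm PL}(\cdot|\vec\theta,V)$ in expected time $O(m\log m)$.*

**Proof:** By the clock representation, the alternatives in the layers follow PL with their own parameters. For a linear extension, (1) factors over the layers, so their internal orders are independent.

Consider a layer of size $r$, and let $b$ be the total parameter of the later layers. If $b=0$, its order follows plain PL. Otherwise its factor is the probability that clocks of rates $\theta_i/b$ ring in the given order, all before a clock $t$ of rate $1$. It thus suffices to draw $t$ with density proportional to
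$$f(t)=e^{-t}F(t),\qquad F(t)=\prod_i(1-e^{-\theta_it/b}),$$
then draw the clocks conditioned to lie in $[0,t]$, and sort them.

The function $F$ is increasing and log-concave, and $(\ln F)'\le r/t$. Hence $f(\lfloor t\rfloor)/e\le f(t)\le ef(\lceil t\rceil)$. The sequence $f(1),f(2),\dots$ is log-concave, with a mode $j^*\le r$ that we find by binary search. Also $f(j+1)\le e^{-1/2}f(j)$ for $j\ge2r$.

For $j\le2r$ with $2^i\le|j-j^*|<2^{i+1}$, bound $f(j)$ by the value at distance $2^i$ on the same side of $j^*$. At $j^*$ use $f(j^*)$, and beyond $2r$ use the geometric bound. By monotonicity on each side, these bounds sum to $O(\sum_jf(j))=O(\int f)$. Multiplied by $e$, they form a rejection envelope with constant acceptance probability, built from $O(\log2r)$ evaluations of $f$. The layer costs $O(r\log2r)$ in expectation.

Given the order of all layered alternatives, their successive clock gaps are independent exponentials, with rates equal to the remaining total parameter. Draw these gaps, draw independent clocks for the other alternatives, and sort. $\square$

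## Estimating the Likelihood of a Partial Order

The samples produced along the schedule also determine its normalizing constants.

**Theorem 7** *For every $V$, $\vec\theta$ and $\epsilon$ as in Theorem 5, one can estimate $\Pr_{\rm PL}(V|\vec\theta)$ within a factor $1\pm\epsilon$, with probability at least $3/4$, in expected time $O\big((m+q)m\,\epsilon^{-2}\log^{O(1)}(m/\epsilon)\big)$. Taking equal parameters gives the same bound for counting linear extensions.*

**Proof:** By (2) and (3), the likelihood equals $\delta^mZ_{\delta,0}\prod_j\theta_j$ up to negligible relative error. The proof of Proposition 2(c) gives, to the same accuracy,
$$Z_0\approx\prod_j(\delta^{-2}\bar\theta_j)^{-2}\prod_{a=(i,j),\,i\ne0}\Theta_j^{-w_a}.$$
Since $\|\pi_K-\pi_{\delta,0}\|_1$ is negligible, Markov's inequality shows that $f_{\delta,0}/f_K$ at one final point estimates $Z_{\delta,0}/Z_K$ within $1\pm\epsilon/10$, with probability at least $0.99$. It remains to estimate $Z_0/Z_K$.

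Draw the weights once. As before, we may assume they are good. Make $S=\lceil C_3K/\epsilon^2\rceil$ independent runs of Algorithm 1 with these weights, for a large constant $C_3$. Let $X_k$ be the first point of a run after stage $k$. Estimate $Z_{k-1}/Z_k$ by the average of $f_{k-1}(X_k)/f_k(X_k)$ over the runs. The expected time is $S\cdot\tilde O(M\sqrt m)$, as claimed.

For the analysis, remove the time limit and put $Y_k=\min\{3,\pi_{k-1}(X_k)/\pi_k(X_k)\}$, with $Y_k=1$ after an abort. With probability at least $0.99$, no cap, abort or time limit takes effect in any run. The estimate of $Z_0/Z_K$, divided by its true value, is then $\prod_k\bar Y_k$, where $\bar Y_k$ is the average of $Y_k$ over the runs.

By Proposition 2(b), $|\mathbb EY_k-1|$ is negligible. Let $j<k$. Up to negligible error, the points after stage $j$ are independent with law $\pi_j$. Reweighting the first point in proportion to $1+Y_j$ keeps them independent, with densities at most $3\pi_j$. By Lemma 5.1, the mean of $Y_k$ is still negligibly far from $1$. Hence $|\mathbb E(1+Y_j)(Y_k-1)|$ is negligible, and so is $|\mathbb E(Y_j-1)(Y_k-1)|$.

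Thus $\sum_k(\bar Y_k-1)^2$ and $(\sum_k(\bar Y_k-1))^2$ both have expectation at most $4K/S$ plus a negligible term. With probability at least $0.9$, both are below $\epsilon^2/100$. In that case $|\sum_k\ln\bar Y_k|\le\epsilon/5$, which completes the proof. $\square$

## Conclusions and Future Work

PL conditioned on any partial order can be sampled in about $\sqrt m$ times the time needed to read the comparisons, uniformly in the parameters. Layered preferences can be sampled exactly in near-linear time. These results concern new samplers and do not bound the mixing time of GRIM-MCMC. We have not optimized the logarithmic factors, analyzed finite precision, or run experiments. Whether near-linear time is possible for every partial order remains open.
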